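# Exponentially Long Paths Between Good Encodings of Spatially Coupled LDGM Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cavity method predicts that spatial coupling removes the clustered phase of Low-Density Generator-Matrix (LDGM) codes used for lossy compression. We ask how far apart two good compressed words are when one may travel only through good words. The chain has $L$ positions of $n$ checks, check degree $l$ and coupling width $w$. A word is good if its distortion is at most $D$ on each stretch of $g$ positions, where $g$ lies between a large multiple of $w\ln l/l$ and $w/3$. Suppose that $l$ and $w/l$ are large constants, that $L$ is at most a small power of $n$, and that the test-channel noise lies strictly between Shannon's distortion and $D<1/2$. We prove that, with high probability, two independent samples of the Gibbs measure are joined by single bit flips through good words, and that every such path is exponentially long in $L$. For $L\gg\ln n$ the shortest path has length $e^{\Theta(L)}$, which is superpolynomial in the block length. The lower bound also shows that the tail-biting chain stays clustered, and that single-flip Monte Carlo dynamics on the open chain, reversible or not, needs time $e^{\Omega(L)}$.

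## I. Introduction

Lossy compression with sparse graph codes is a search problem with many solutions. LDGM codes of large check degree come close to Shannon's rate-distortion bound under optimal encoding [2], but their good compressed words are hard to find. The usual explanation is geometric: the good words form small clusters that are far from each other.

Clustering has been proved for several random constraint satisfaction problems [3], [4]. For random XORSAT the opposite regime is also understood: below the clustering threshold, all solutions are connected by small steps [5], [6]. A third behavior occurs in specially constructed formulas, whose solution sets have components of exponential diameter [7].

Spatial coupling lifts the threshold of iterative decoding to that of optimal decoding [8]. Hassani, Macris and Urbanke [9] observed a similar saturation of the clustering threshold in constraint satisfaction. Aref, Macris and Vuffray [1] found it for coupled LDGM codes by solving the cavity equations numerically. Their computations indicate that, for large degrees, the Gibbs measure of the chain consists of a single state almost down to Shannon's distortion. They suggest that Monte Carlo dynamics can then sample it.

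In this paper we ask what that single state looks like. Can one walk from one typical word to another without losing quality, and how long is the walk? We show that for large degrees the walk exists and is necessarily exponentially long in the length of the chain. The coupled ensemble thus exhibits the third behavior above. We know of no earlier connectivity or path-length result for coupled ensembles at positive distortion.

Earlier work on dynamics points to a linear dependence on $L$. In the coupled Curie-Weiss model the heat-bath algorithm equilibrates through a wave of constant speed [10]. The general lower bound of Montanari and Semerjian [11] on relaxation times is linear in the point-to-set correlation length, which for a travelling wave is of order $L$. The mechanism found here is closer to the hierarchical constraints postulated by Palmer, Stein, Abrahams and Anderson [12]. To move one part of the chain a little, a neighboring part must move much more, and this repeats until an end of the chain is reached.

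Section II defines the ensemble and its good words. Section III states the two theorems and a consequence for Monte Carlo dynamics. The lower bound applies the Johnson bound to several words along a path, in the spirit of the forbidden multiple overlaps of [13]. The upper bound uses planting [4] and the local repair step of Section IV. Repairing a sample after inserting one constraint is an idea of Efthymiou [14], and our density evolution argument is inspired by the travelling waves of [15]. Section V lists open questions. The longer proofs are in the appendices.

## II. Coupled LDGM Ensembles and Their Good Words

### A. The Ensemble

Fix a rate $R\in(0,1)$ and a degree $l\ge3$. There are $n$ checks at each position $1,\dots,L$ and $m=Rn$ code-bits at each position $1,\dots,L+w-1$. The *window* of position $y$ is $[y,y+w-1]$. Each of the $l$ edges of a check at $y$ ends at an independent uniform code-bit of that window. We write $V$ for the set of code-bits, $N=nL$ and $\lambda=l/R$.

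In the *tail-biting* ensemble, $L\ge w$ and positions are taken modulo $L$. For $L=w$ this is the uncoupled ensemble. Unless stated otherwise we consider the open chain.

We use spin notation. A compressed word is $\sigma\in\{\pm1\}^V$ and the source word $J\in\{\pm1\}^N$ is uniform. Check $a$ reconstructs $\sigma_a=\prod_{i\in\partial a}\sigma_i$, and is *violated* if $\sigma_a\ne J_a$.

"With high probability" (whp) refers to $n\to\infty$. The length $L$ may depend on $n$, and all other parameters are fixed.

### B. Gibbs Measure and Planted Model

For a test-channel noise $p\in(0,1/2)$ put $\theta=\tanh\beta=1-2p$. The Gibbs measure of [1] is

$$\mu_J(\sigma)=\frac{1}{2^{|V|}Z}\prod_a(1+\theta J_a\sigma_a).$$

Let $H$ be the binary entropy in nats and $I=\ln2-H(p)$. Then $p$ exceeds Shannon's distortion $D_{\rm sh}(R)$ exactly when $I<R\ln2$.

In the *planted model*, $\sigma^*$ is uniform and $J_a=e_a\sigma^*_a$, where the $e_a$ are independent signs of mean $\theta$. Then $J$ has density $Z$ with respect to the uniform law, and $\sigma^*$ given $J$ has law $\mu_J$.

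### C. Good Words and Paths

Fix $D\in(0,1/2)$ and an integer $g\le w/3$ that divides $L$. *Stretch* $j$ consists of the checks at positions $(j-1)g+1,\dots,jg$. A word is *good* if it violates at most a fraction $D$ of the checks in every stretch. Let $\mathcal S$ be the set of good words.

Let $W_j$ be the set of code-bits at positions in $[jg,(j-1)g+w]$. Every window of stretch $j$ contains $W_j$ and is contained in $W_{j-1}\cup W_{j+1}$.

A *path* is a sequence of good words in which consecutive words differ in at most $wm/(2l)$ bits. Its *length* is the total number of bit flips. We write $\operatorname{dist}(\sigma,\sigma')$ for the least length of a path from $\sigma$ to $\sigma'$ that flips one bit at a time.

The local distortion constraint is essential. If only the total distortion mattered, one could overwrite $\sigma$ by $\sigma'$ from left to right, spoiling only $w$ positions at a time. The Gibbs measure, however, enforces the local constraint: in the regime studied below, the complement of $\mathcal S$ has mass $e^{-\Omega(n)}$.

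## III. Two Theorems on Paths Between Good Words

### A. Every Path Is Long

**Theorem 1.** *There are $A,c>0$, depending only on $D$, with the following property. Assume*

$$\xi:=\frac{c\,g\,l}{w\ln l}\ge2 .$$

*With probability at least $1-Le^{-cgn}$ over the graph, the following holds for every source word and every $1\le j\le L/g$. A path whose ends differ in at least $Awm/l$ bits of $W_j$ has length at least*

$$\frac{wm}{l}\;\xi^{\min(j,\;L/g+1-j)} .$$

*In the tail-biting ensemble, with the same probability, there is no such path at all.*

The proof is in Appendix A. On the ring, therefore, a path can change only a fraction $O(1/l)$ of the bits, however long it is.

### B. Paths Exist

Opening the ring changes the picture at every distortion above Shannon's.

**Theorem 2.** *Let $D_{\rm sh}(R)<p<D<1/2$. There is $C=C(R,p,D)$ with the following property. Assume*

$$l\ge C,\qquad w\ge Cl,\qquad \frac{Cw\ln l}{l}\le g\le\frac w3, \tag{1}$$

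*and $L\le n^{\chi}$, where $\chi=1/(200\ln(2l\lambda))$. Then $\xi\ge2$, and two independent samples $\sigma,\sigma'$ of $\mu_J$ satisfy whp*

$$\frac{wm}{l}\,\xi^{L/(2g)}\;\le\;\operatorname{dist}(\sigma,\sigma')\;\le\;n^3\exp\Big(C\,l\ln l\,\frac Lw\Big).$$

The proof is in Appendix D. For $L\gg\ln n$ it gives $\operatorname{dist}(\sigma,\sigma')=e^{\Theta(L)}$. At the smallest allowed $g$ it also determines the dependence on $l$ and $w$ up to logarithms: $\ln\operatorname{dist}(\sigma,\sigma')$ lies between constant multiples of $lL/(w\ln l)$ and $lL\ln l/w$.

The link between the uniform source and the planted model is the following lemma, proved in Appendix B.

**Lemma 3.** *Let $D_{\rm sh}(R)<p<1/2$, $l\ge l_0(R,p)$ and $L\le n$. Then $\mathbb E|Z-1|\to0$, so the planted model and the uniform source with a Gibbs sample are at vanishing total variation distance. Moreover, for any given $1\le j\le L/g$, two independent samples of $\mu_J$ differ whp in at least $wm/6$ bits of $W_j$.*

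### C. Consequence for Monte Carlo Dynamics

**Corollary 4.** *Assume the hypotheses of Theorem 2, with $L\le n$ in place of $L\le n^\chi$. Consider any Markov chain that preserves $\mu_J$ and flips at most one bit per step. Start it at a sample $\sigma$ of $\mu_J$ and run it for*

$$T<\min\Big\{\frac{wm}{l}\,\xi^{L/(2g)},\;e^{(D-p)^2gn/2}\Big\}$$

*steps. Whp its law given $\sigma$ is at total variation distance $1-o(1)$ from $\mu_J$.*

*Proof.* In the planted model, Hoeffding's inequality gives $\mathbb E\mu_J(\mathcal S^c)\le Le^{-2(D-p)^2gn}$. By Markov's inequality and Lemma 3, whp $\mu_J(\mathcal S^c)\le e^{-(D-p)^2gn}$ for the uniform source. So the stationary chain whp stays in $\mathcal S$ for $T$ steps.

Take $j=\lceil L/(2g)\rceil$. By Theorem 1 the last word differs from $\sigma$ in fewer than $Awm/l\le wm/6$ bits of $W_j$. By Lemma 3 such words have Gibbs mass $o(1)$. ∎

For $L$ proportional to $n$, the mixing time is thus $e^{\Omega(\sqrt N)}$.

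## IV. Local Repair in a Piece of the Chain

From now on we assume the hypotheses of Theorem 2. Define

$$\eta=\tfrac14\Big(1-\frac{I}{R\ln2}\Big),\qquad \kappa=2H^{-1}(2\eta\ln2),\qquad h=\Big\lceil\frac{4w\ln l}{\kappa l}\Big\rceil,$$

$$v=\Big\lfloor\frac{\eta w}{\lambda}\Big\rfloor,\qquad r=\Big\lfloor\frac{\ln n}{20\ln(2l\lambda)}\Big\rfloor,\qquad \ell=\Big\lfloor\frac{vr}{2}\Big\rfloor,\qquad \varepsilon=e^{-n^{2\chi}},$$

where $H^{-1}$ takes values in $[0,1/2]$. For $C$ large, (1) gives $v\ge1$, $h\le w/3$ and $\lambda l^{-3}\le\min(\eta,1/(2\lambda))$.

A *subsystem* consists of a set of *free* bits and a set of *active* checks, with the edges to all other bits deleted. It has its own Gibbs measures and its own planted model. Assigning values to the other bits just multiplies its source symbols by known signs.

The *piece* $[s,t]$ is the subsystem whose free bits are those at positions in $[s,t]$. Its active checks are those at positions in $[s,t-h]$ that have at least three edges to free bits.

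For a check $a$, give its bits depth $0$ and the other bits their breadth-first depth in the full graph. Let $\mathcal N(a)$ consist of all checks attached to bits of depth less than $r$, with all their edges and bits. Let $B_a$ be the set of free bits of depth less than $r$. In the planted model of the subsystem, put

$$M_a=\mathbb E\big[\sigma^*_a\;\big|\;\text{source symbols other than }J_a,\ \text{free bits outside }B_a\big].$$

**Lemma 5.** *Whp the graph has the following properties.*

1. *Every $\mathcal N(a)$ has at most $n^{1/10}$ edges.*
2. *For every piece of at most $\ell$ positions and every active check $a$ of it, $\mathbb E|M_a|\le\varepsilon$.*

The proof is in Appendix C. The next lemma turns this estimate into a repair step.

**Lemma 6.** *Consider any subsystem and any choice of the set $B_a$ for which $\mathbb E|M_a|\le\varepsilon$.*

1. *Flipping $J_a$ changes the planted law of $J$ by at most $\varepsilon$ in total variation.*
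2. *The Gibbs measures with and without $a$ can be coupled to agree outside $B_a$. The failure probability, averaged over the planted $J$, is at most $\varepsilon$.*

*Proof.* Let $\bar M$ be the mean of $M_a$ given the other source symbols. Given those symbols, $J_a$ has law $(1+\theta J_a\bar M)/2$. The distance in (1) is therefore $\theta\,\mathbb E|\bar M|\le\varepsilon$.

Outside $B_a$, the marginal with $a$ has density $(1+\theta J_aM_a)/(1+\theta J_a\bar M)$ with respect to the marginal without $a$. Their average total variation distance is $\frac\theta2\mathbb E|M_a-\bar M|\le\varepsilon$. ∎

## V. Conclusion

For large degrees and wide windows, spatial coupling does merge the typical words of an LDGM code into one connected set, at every distortion above Shannon's. This confirms a geometric form of the prediction in [1]. The merged set has exponentially long shortest paths, because motion inside the chain must be driven by much larger motion at its ends.

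Several questions remain. Our theorems need large $l$, and one would like to know whether long paths appear exactly at the dynamical threshold of the uncoupled ensemble for every $l\ge3$. We have connected typical words only, and only for $L\le n^\chi$, whereas the lower bound holds for exponentially long chains. Finally, the two exponents in Theorem 2 differ at best by a factor of order $\ln^2 l$.

## Appendix A: Proof of Theorem 1

Put $\gamma=1-2D$, $q=\lceil2/\gamma^2\rceil$ and

$$\alpha=\frac{\ln(4/\gamma^2)}{2l},\qquad A=2ql\alpha,\qquad b=\frac{\gamma^4g}{128\,w\ln l},\qquad c=\frac{\gamma^4}{1024A}.$$

Then $\xi=bl/(8A)$. Since $\xi\ge2$, we have $e/l\le b\le1/4$, and so $H(b)\le b\ln(e/b)\le b\ln l$.

Let $d_j(\sigma,\sigma')$ be the number of bits of $W_j$ on which two words differ, divided by $wm$. One step of a path has $d_j\le1/(2l)\le\alpha$.

**Step 1: Small differences decorrelate the reconstructions.** We claim that, with the stated probability, all $1\le j\le L/g$ and all pairs with

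$$d_j\ge\alpha,\qquad d_{j-1}\le b,\qquad d_{j+1}\le b \tag{2}$$

satisfy

$$\frac1{gn}\sum_{a\in\text{stretch }j}\sigma_a\sigma'_a\le\frac{\gamma^2}{2}. \tag{3}$$

Both conditions depend only on the set of bits of $W_{j-1}\cup W_{j+1}$ where the words differ. At most $e^{2wmH(b)}\le e^{\gamma^4gn/64}$ such sets satisfy (2).

Fix one. It occupies a fraction $d\in[\alpha,2b]$ of each window of the stretch. The terms in (3) are then independent signs, with means $(1-2d)^l\le e^{-2\alpha l}=\gamma^2/4$. By Hoeffding's inequality, (3) fails with probability at most $e^{-\gamma^4gn/32}$. A union bound proves the claim. The rest of the proof is deterministic.

**Step 2: No $q$ good words satisfy (2) pairwise.** Suppose there are such words, and let $S_a$ be the sum of their reconstructions at check $a$. Average over stretch $j$. Goodness gives that $J_aS_a$ has average at least $q\gamma$. By Cauchy-Schwarz and (3),

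$$q^2\gamma^2\le q+q(q-1)\gamma^2/2 .$$

This forces $q<2/\gamma^2$, a contradiction.

**Step 3: Counting.** Fix a path. Call a time interval a *$j$-crossing* if its end words have $d_j\ge A/l=2q\alpha$. Let $X_j$ be the largest number of $j$-crossings with disjoint interiors.

Inside a $j$-crossing, take the first words whose $d_j$-distance from its initial word reaches $0,2\alpha,\dots,2(q-1)\alpha$. Their pairwise $d_j$-distances are at least $\alpha$. By Step 2, two of them have $d_{j'}>b$ for some $j'\in\{j-1,j+1\}$.

Cut the interval between these two words greedily into $j'$-crossings. Each crossing, and the remainder, spans a $d_{j'}$-distance less than $2A/l$. By the triangle inequality there are at least $bl/(2A)-1\ge2\xi$ crossings. Hence

$$X_{j-1}+X_{j+1}\ge2\xi X_j\qquad(1\le j\le L/g).$$

So one neighbor of $j$ has at least $\xi X_j$ crossings. Starting from $X_j\ge1$, we can repeat this at least $\min(j,L/g+1-j)$ times. Each crossing uses at least $wm/l$ flips, which gives the bound. On the ring we can repeat it forever, which is impossible for a finite path. ∎

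## Appendix B: Proof of Lemma 3

Choose $\delta>0$ with $I':=I+2\beta\delta<R\ln2$. Let $Z'$ be the contribution to $Z$ of the words that violate between $(p-\delta)n$ and $(p+\delta)n$ checks at every position. The planted model shows that $\mathbb EZ=1$ and $\mathbb E(Z-Z')\le2Le^{-2\delta^2n}\to0$.

For such a word, the factors $1+\theta J_a\sigma_a$ of one position have product at most $e^{nI'}$. Consider two words with overlap $Q_y$ on the window of $y$. After averaging over the graph and the source, position $y$ contributes at most

$$\min\{(1+\theta^2Q_y^l)^n,\;e^{nI'}\}\le e^{n\phi(Q_y)},\qquad \phi(x):=\min(|x|^l,I').$$

Windows in the same residue class modulo $w$ are disjoint. For two uniform words, Hölder's inequality over these classes gives

$$\mathbb EZ'^2\le\mathbb E\,e^{n\sum_y\phi(Q_y)}\le\big(\mathbb E\,e^{wn\phi(Q)}\big)^{L/w}, \tag{4}$$

where $Q$ is the mean of $wm$ uniform signs.

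Let $\psi(x)=\ln2-H(\frac{1-x}2)\ge x^2/2$, so that $\mathbb P(Q=x)\le e^{-wm\psi(x)}$. Choose $x_0,\vartheta\in(0,1)$ with $I'\le\vartheta R\psi(x_0)$. Take $l\ge8$ so large that $x_0^{l-2}\le\vartheta R/2$. Then $\phi\le\vartheta R\psi$ on $[-1,1]$. Splitting at $|Q|=n^{-2/5}$,

$$\mathbb E\,e^{wn\phi(Q)}\le e^{w/n^2}+(wm+1)e^{-(1-\vartheta)wm\,n^{-4/5}/2}=1+O(n^{-2}).$$

So (4) is $1+o(1)$. Hence $Z'\to1$ in $L^2$ and $Z\to1$ in $L^1$.

Let $\mathcal O$ be the set of pairs that differ in fewer than $wm/6$ bits of $W_j$. Since $|W_j|\ge2wm/3$, its uniform probability tends to $0$. Its contribution to $\mathbb EZ'^2$ is at most

$$\mathbb P(\mathcal O)+\mathbb E\big[e^{n\sum_y\phi(Q_y)}-1\big]\to0 .$$

As $Z$ and $Z'$ tend to $1$, it follows that $\mu_J^{\otimes2}(\mathcal O)\to0$ in probability. ∎

## Appendix C: Proof of Lemma 5

We identify a binary memoryless symmetric channel with the law $\mathsf x$ on $[0,1]$ of $|\mathbb E[\text{input}\mid\text{output}]|$. Write $\|\mathsf x\|$ for its first moment, so that its error probability is $(1-\|\mathsf x\|)/2$. The point masses $\Delta_0,\Delta_1,\Delta_\theta$ are the useless channel, the perfect channel and the test channel.

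Let $\boxtimes$ be the check node operation, under which $\|\cdot\|$ is multiplicative. For a finite measure $\Lambda$, let $\mathsf V(\Lambda)$ be the channel that observes its input independently through a Poisson family of channels of intensity $\Lambda$.

We use the following standard facts [16, Ch. 4], [17]. These operations, mixing and $\|\cdot\|$ are weakly continuous, and monotone for the degradation order $\preceq$. Monotone sequences converge. A channel $\mathsf x$ is degraded with respect to the erasure channel that reveals its input with probability $\|\mathsf x\|$. The last fact gives

$$\mathsf V(\Lambda+\Lambda')\preceq\mathsf V(\Lambda+\|\Lambda'\|\Delta_1),\qquad\|\mathsf V(\Lambda')\|\le\|\Lambda'\|. \tag{5}$$

For a profile $(\mathsf x_z)$, define

$$\bar{\mathsf x}_y=\frac1w\sum_{z=y}^{y+w-1}\mathsf x_z,\qquad \hat{\mathsf x}_y=\frac\lambda w\,\Delta_\theta\boxtimes\bar{\mathsf x}_y^{\boxtimes(l-1)} .$$

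**Step 1: A comparison profile.** Put $\mathsf b_z=\Delta_1$ for $z>h$. For $z\le h$, iterate

$$\mathsf b_z=\mathsf V\Big(2\eta\Delta_1+\sum_{1\le y\le z}\hat{\mathsf b}_y\Big) \tag{6}$$

starting from $\Delta_0$. The iterates increase to a solution, which we call $\mathsf b$.

These iterates are the density evolution of the following estimation problem. There are $hm$ unknown bits at positions $1,\dots,h$, and all later bits are known. The $hn$ checks at these positions are observed through the test channel, and each unknown bit is revealed with probability $1-e^{-2\eta}$.

The observations carry at most $hnI+2\eta hm\ln2$ nats. The remaining entropy is therefore at least $2\eta\ln2$ per bit. By Fano's inequality every estimator has average bit error probability at least $\kappa/2$. Applying this to each iterate and passing to the limit,

$$\sum_{z=1}^h(1-\|\mathsf b_z\|)\ge\kappa h .$$

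The window of a position $y\le0$ either contains $[1,h]$, or contains at least $w-h\ge2h$ positions $z\le0$. At such positions $1-\|\mathsf b_z\|=e^{-2\eta}\ge1/2$. In both cases $\|\bar{\mathsf b}_y\|\le1-\kappa h/w$. By the choice of $h$,

$$\|\hat{\mathsf b}_y\|\le\frac\lambda w\,e^{-\kappa(l-1)h/w}\le\frac{\lambda}{w\,l^3}\qquad(y\le0). \tag{7}$$

**Step 2: The profile travels.** Consider the Poisson tree of the ensemble. A bit at $z$ has a Poisson$(\lambda/w)$ number of child checks at each position $y\in(z-w,z]\cap[1,L]$. Each of these has $l-1$ child bits at uniform positions of its window.

Fix a piece $[s,t]$. For a root at $z\in[s,t]$, let $\mathsf x_z^{(k)}$ be the channel that outputs the tree of depth $k$, the source symbols of its active checks, and all bits that are not free or have depth $k$. Put $\mathsf x_z^{(k)}=\Delta_1$ for $z>t$. Ignoring the three-edge rule only adds observations, so

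$$\mathsf x_z^{(k+1)}\preceq\mathsf V\Big(\sum_{y\in(z-w,z]\cap[s,t-h]}\hat{\mathsf x}^{(k)}_y\Big)\qquad(s\le z\le t). \tag{8}$$

Suppose $\mathsf x_z^{(k)}\preceq\mathsf b_{z-f}$ for all $z\ge s$. We claim that $\mathsf x_z^{(k+1)}\preceq\mathsf b_{z-f-u}$ for all $z\ge s$, whenever $0\le u\le v$ and $f+u\le t-h$.

Translate so that $f=0$. The claim is trivial for $z>h+u$. For $z\le h+u$, replace $\hat{\mathsf x}^{(k)}$ by $\hat{\mathsf b}$ in (8) and split the sum into three parts.

- The terms with $y\le0$ have total first moment at most $\lambda l^{-3}\le\eta$, by (7).
- The terms with $y>\max(0,z-u)$ have total first moment at most $\lambda v/w\le\eta$.
- The remaining terms have $1\le y\le z-u$.

The claim now follows from (5) and (6).

The hypothesis holds for $k=0$ with $f=s-h-1$. After $k_0=\lceil(t-s+1)/v\rceil$ iterations it holds with $f=t-h$. Then (7) applies to every term of (8). Writing $\rho_k=\max_{s\le z\le t}\|\mathsf x_z^{(k)}\|$, we get $\rho_{k_0+1}\le\lambda l^{-3}\le1/(2\lambda)$.

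An active check has at least two free children, so $\rho_{k+1}\le\lambda\rho_k^2$. For a piece of at most $\ell$ positions, $k_0\le r/2+1$. Hence, for large $n$,

$$\rho_r\le2^{-2^{r/2-2}}\le e^{-n^{3\chi}}. \tag{9}$$

**Step 3: From the tree to the graph.** Explore $\mathcal N(a)$ breadth first, revealing for one bit at a time all its checks and their edges. The unrevealed checks remain independent, with edges uniform on the untreated bits of their windows.

While at most $n^{1/10}$ edges have been revealed, the number of new checks at a bit is dominated by a binomial variable of mean $3\lambda/2$. By the Chernoff bound, there are at most $(2l\lambda)^k\ln^2n$ bits at each depth $k\le r$, and correspondingly few checks, except with probability $e^{-\Omega(\ln^2n)}$. Since $(2l\lambda)^r\le n^{1/20}$, this proves property 1.

Each revealed edge closes a cycle with conditional probability $O(n^{-9/10})$, where multiple edges count as cycles. Two cycles therefore occur with probability $O(n^{-8/5})$. As $N\le n^{3/2}$, whp every $\mathcal N(a)$ has at most $n^{1/10}$ edges and at most one cycle. Call this event $\mathcal A$.

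Let $a$ be active in a piece. On $\mathcal A$, one of its three or more edges to free bits leads to a component of $\mathcal N(a)-a$ that is a tree and is attached to $a$ by that edge alone. Under the conditioning that defines $M_a$, different components are independent. So $|M_a|$ is at most the absolute conditional mean of the root of this tree.

Now run the same exploration from the end of a given edge of $a$, with $a$ deleted. It produces any given position-labelled tree with at most $n^{1/10}$ edges with at most twice its Poisson probability. Indeed, at each bit the multinomial probabilities exceed the Poisson ones by a factor of at most $1+O(n^{-4/5})$.

Summing over the edges of $a$, the graph average of $\mathbb E|M_a|$, on $\mathcal A$ and with $a$ active, is at most $2l\rho_r$. There are polynomially many triples $(s,t,a)$. Markov's inequality and (9) give property 2. ∎

## Appendix D: Proof of Theorem 2

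For $C$ large, (1) gives $\xi\ge2$ and $l\ge6A$. The lower bound then follows from Theorem 1 and Lemma 3 with $j=\lceil L/(2g)\rceil$.

For the upper bound we work in the planted model. We join $\sigma^*$ to an auxiliary word $\sigma^0$ that is independent of $\sigma^*$ given the graph and $J$.

**Step 1: Preparation.** Put $\delta=(D-p)/4$. For $C$ large, $4h\le\delta g$.

In a piece $[s,t]$, each edge of a check at $y\in[s,t-h]$ ends at a free bit with probability at least $h/w\ge4\ln l/l$. For large $l$ the check is inactive with probability at most $\delta/2$. So whp every such position, in every piece, has at most $\delta n$ inactive checks. Fix a graph with this property and those of Lemma 5.

Split the code-bit positions, from left to right, into segments $1,\dots,K$ of $\ell$ positions each. The last segment may be shorter. For $k=K,\dots,1$ we construct a single-flip walk $\Gamma_k$ on the bits of segments $k,\dots,K$. It ends at the restriction of $\sigma^*$. It depends only on $\sigma^*$ and $e$ in these segments and on fresh randomness. The walk $\Gamma_{K+1}$ is empty.

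**Step 2: Construction of $\Gamma_k$.** Let segment $k$ be $[s,t_0]$. We list a sequence of subsystems with sources. A *move* removes or inserts one check.

*Following.* Start with the piece $[s,t_0]$, with the source induced by $J$ and by the first word of $\Gamma_{k+1}$. Go through $\Gamma_{k+1}$. Each flip changes the induced source at no more than $n^{1/10}$ checks. Take these checks one at a time, remove each one, and insert it again with its new sign.

*Converting.* The later segments now agree with $\sigma^*$. For $t=t_0,\dots,s$, pass from the piece $[s,t]$ to the piece $[s,t-1]$ as follows. First remove, one at a time, the checks that are not active in $[s,t-1]$. Then, for each bit $i$ at position $t$, remove its active checks, fix it to $\sigma_i^*$, and insert those checks again.

Given $\sigma^*$, $e$ and $\Gamma_{k+1}$, draw the free bits from the Gibbs measure of the first subsystem. At a move involving check $a$, update them by a coupling of the two Gibbs measures that maximizes the probability of agreement outside $B_a$. Here $B_a$ refers to the piece $[s,t-1]$ while bits of position $t$ are being fixed, and to the current piece otherwise. A bit is isolated when it is fixed, so fixing it does not affect the law of the others. Every state of the sequence thus has exactly the Gibbs law of its subsystem.

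Carry out each update by flipping the changed bits one at a time. Interleaved with the flips of $\Gamma_{k+1}$, this gives $\Gamma_k$.

Let $\sigma^0$ be the first word of $\Gamma_1$. Its segments are drawn from right to left, from laws determined by the graph, by $J$ and by the segments already drawn. It is therefore independent of $\sigma^*$ given the graph and $J$.

**Step 3: Failures are rare.** A move *fails* if it changes a bit outside $B_a$. A state *fails* if it violates more than $(p+\delta)n$ active checks at some position.

Condition on $\Gamma_{k+1}$ and on all data of the later segments. The list of moves is then fixed, and $\sigma^*$ and $e$ in segment $k$ keep their original law.

While following, each source is the planted source of the piece multiplied by fixed signs. By Lemma 6(1), its law is within $N\varepsilon$ of the planted law.

While converting, each source has exactly the planted law of its subsystem. The bound $\mathbb E|M_a|\le\varepsilon$ remains valid for these subsystems. Removing checks only removes conditioning. The extra free bits at position $t$ lie outside $B_a$, so they are conditioned on, which is equivalent to deleting them.

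By Lemma 6(2), a move fails with probability at most $(N+1)\varepsilon$. Under a planted source, a Gibbs sample violates the active checks independently with probability $p$. So a state fails with probability at most $N\varepsilon+Le^{-2\delta^2n}$.

Let $T_k$ be the length of $\Gamma_k$. Segment $k$ makes at most $2n^{1/10}T_{k+1}+(2l+1)N$ moves. As long as nothing fails, each move flips at most $n^{1/10}$ bits. For large $n$ this gives

$$T_k\le\tfrac12n^{1/4}T_{k+1}+\tfrac12n^2,\qquad\text{and so}\qquad T_k\le n^{2+(K-k)/4}.$$

We have $K-1\le(L+w)/\ell$ and $\ell\ge c'w\ln n/(l\ln l)$, with $c'=c'(R,p)>0$. Hence, for $C$ and $n$ large,

$$2T_1\le n^3\exp\Big(C\,l\ln l\,\frac Lw\Big). \tag{10}$$

Only $e^{O(L+\ln n)}$ moves and states occur up to and including the first segment in which something fails. Since $L\le n^\chi$ and $\varepsilon=e^{-n^{2\chi}}$, whp nothing fails.

**Step 4: The walk stays good.** Whp $\sigma^*$ violates at most $(p+\delta)n$ checks at every position. Take any word of $\Gamma_1$ and any segment, and let $[s,t]$ be its current piece. There are three kinds of check position $y$ in the segment.

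- If $y>t$, the checks see only bits of $\sigma^*$.
- If $y<t-h$, compare with the latest state of the segment. It violates at most $(p+\delta)n$ active checks, and the three-edge rule excludes at most $\delta n$ others. Temporarily removed checks, pending sign changes and the update in progress affect $O(n^{1/10})$ more. So at most $(p+3\delta)n$ checks are violated.
- The remaining positions number at most $h+1$.

For large $n$ a stretch meets at most two segments. Its distortion is therefore at most

$$p+3\delta+\frac{2(h+1)}{g}\le p+4\delta=D .$$

Thus $\operatorname{dist}(\sigma^0,\sigma^*)$ is whp at most half the right side of (10).

By Lemma 3 the same holds for a uniform source, with a Gibbs sample in place of $\sigma^*$. Draw $\sigma$, $\sigma'$ and $\sigma^0$ independently given the graph and $J$. Whp both $\sigma$ and $\sigma'$ are within this distance of $\sigma^0$, and concatenating the two paths proves the upper bound. ∎

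## References

[1] V. Aref, N. Macris and M. Vuffray, "Approaching the rate-distortion limit with spatial coupling, belief propagation and decimation," *IEEE Trans. Inf. Theory*, vol. 61, 2015. arXiv:1307.5210.

[2] M. Wainwright, E. Maneva and E. Martinian, "Lossy source compression using low-density generator matrix codes: Analysis and algorithms," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[3] M. Mézard, T. Mora and R. Zecchina, "Clustering of solutions in the random satisfiability problem," *Phys. Rev. Lett.*, vol. 94, 2005.

[4] D. Achlioptas and A. Coja-Oghlan, "Algorithmic barriers from phase transitions," in *Proc. FOCS*, 2008.

[5] M. Ibrahimi, Y. Kanoria, M. Kraning and A. Montanari, "The set of solutions of random XORSAT formulae," *Ann. Appl. Probab.*, vol. 25, 2015.

[6] D. Achlioptas and M. Molloy, "The solution space geometry of random linear equations," *Random Structures & Algorithms*, vol. 46, 2015.

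[7] P. Gopalan, P. Kolaitis, E. Maneva and C. Papadimitriou, "The connectivity of Boolean satisfiability: Computational and structural dichotomies," *SIAM J. Comput.*, vol. 38, 2009.

[8] S. Kudekar, T. Richardson and R. Urbanke, "Spatially coupled ensembles universally achieve capacity under belief propagation," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[9] S. H. Hassani, N. Macris and R. Urbanke, "Threshold saturation in spatially coupled constraint satisfaction problems," *J. Stat. Phys.*, vol. 150, 2013. arXiv:1112.6320.

[10] F. Caltagirone, S. Franz, R. Morris and L. Zdeborová, "Dynamics and termination cost of spatially coupled mean-field models," *Phys. Rev. E*, vol. 89, 2014. arXiv:1310.2121.

[11] A. Montanari and G. Semerjian, "Rigorous inequalities between length and time scales in glassy systems," *J. Stat. Phys.*, vol. 125, 2006. arXiv:cond-mat/0603018.

[12] R. Palmer, D. Stein, E. Abrahams and P. Anderson, "Models of hierarchically constrained dynamics for glassy relaxation," *Phys. Rev. Lett.*, vol. 53, 1984.

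[13] M. Rahman and B. Virág, "Local algorithms for independent sets are half-optimal," *Ann. Probab.*, vol. 45, 2017.

[14] C. Efthymiou, "On sampling symmetric Gibbs distributions on sparse random graphs and hypergraphs," in *Proc. ICALP*, 2022.

[15] S. Kudekar, T. Richardson and R. Urbanke, "Wave-like solutions of general 1-D spatially coupled systems," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[16] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge University Press, 2008.

[17] S. Kumar, A. Young, N. Macris and H. Pfister, "Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels," *IEEE Trans. Inf. Theory*, vol. 60, 2014.
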